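# Learning Causes of a Target with Hidden Variables and Selection Bias: Three Rounds of Screening Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how much marginal screening is needed to preserve the identifiable causes of a target. Zhao, Yang and He showed that, without hidden variables or selection bias, discarding the variables independent of the target preserves its identified ancestors but may enlarge its set of possible ancestors. We allow arbitrary hidden variables and selection bias, and we repeat the screen, retaining in each round every variable that depends on one already retained. We prove that three rounds lose nothing: the retained variables and the full set admit exactly the same causal structures on the target and its causes. In particular, the definite and the possible causes agree at every distance. Two rounds can fail for both kinds of causes, even when every marginal independence is known. Without hidden confounding, the sharp numbers of rounds are one for definite causes and two for possible causes.

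**Keywords:** screening method; hidden variables; selection bias; maximal ancestral graph; definite causes; possible causes

## 1. Introduction

In many studies, a single target, such as a growth curve, is recorded together with thousands of potential factors. It is common to screen the factors by marginal association and to learn a causal graph only on those that remain. Zhao, Yang and He [1] justified this practice for a directed acyclic graph (DAG) in which the target $\mathbf Y$ has no children. Their Theorem 2 states that the graph learned from the variables dependent on $\mathbf Y$ gives the same ancestors of $\mathbf Y$ as the full equivalence class, and a superset of its possible ancestors. There are three obstacles to going further.

The first is hidden confounding. For DAGs, the equivalence class can be restricted to an ancestral set without losing an orientation [2]. The SNAP algorithm [3] and its extension to background knowledge [4] use this fact to prune non-ancestors. With hidden variables the fact fails, and the only evidence that a variable is a cause may come from variables independent of the target and of all its causes.

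The second is the size of the region to be examined. The MB-by-MB method [5] explores successive Markov blankets. This approach has been extended to hidden variables [6], to hidden variables with selection bias [7], and to cycles [8]. These methods recover the identifiable edge marks at the target. However, with hidden variables a Markov blanket can contain every other variable, even when each variable is marginally dependent on at most three others.

The third is that causes are not properties of single edges. A variable may be a cause in every equivalent graph without any one path being directed in all of them [9,10]. We therefore compare whole families of graphs.

The main contributions are as follows:

- We prove that three rounds of screening preserve the entire family of causal structures on the target and its causes, under arbitrary hidden variables and selection bias (Theorem 1).
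- We prove that the third round cannot be omitted (Theorem 2).
- We determine the sharp numbers of rounds when the relevant part of the graph is not confounded with the rest (Theorem 3). This case includes the model of [1].
- We give an algorithm whose conditional tests involve a number of variables bounded in terms of the marginal dependence degree alone (Theorem 4).

## 2. Preliminary

We follow [11]. A mixed graph has at most one edge between two vertices. Each end of an edge carries a *mark*, either a tail or an arrowhead, so an edge is directed ($\to$), bidirected ($\leftrightarrow$) or undirected. We write $U\,{*}\!\!\to V$ for an edge with an arrowhead at $V$, and $\mathcal G_{\mathbf A}$ for the subgraph of $\mathcal G$ induced by $\mathbf A$.

A path is *anterior* if each edge has a tail at its earlier end. The set $Ant(\mathbf A,\mathcal G)$ consists of $\mathbf A$ and all vertices with an anterior path to $\mathbf A$. We call $\mathbf A$ *closed* if $Ant(\mathbf A,\mathcal G)=\mathbf A$.

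A graph is *ancestral* if it has no directed cycle, no directed path between the ends of a bidirected edge, and no arrowhead at an endpoint of an undirected edge. We often use two consequences. If a vertex carries an arrowhead, every edge with a tail at that vertex is directed. Also, the mark at $U$ on an edge between $U$ and $V$ is a tail exactly when $U\in Ant(V,\mathcal G)$.

An interior vertex of a path is a *collider* if both incident edges of the path have arrowheads at it. A set $\mathbf Z$ *m-separates* two vertices if every path between them has a noncollider in $\mathbf Z$ or a collider that is not an ancestor of $\mathbf Z$. Here each vertex is its own ancestor. A *maximal ancestral graph* (MAG) is an ancestral graph in which every nonadjacent pair can be m-separated.

The class $[\mathcal G]$ consists of the MAGs with the same m-separations as $\mathcal G$. A mark is *invariant* if all members share it. The partial ancestral graph (PAG) records the skeleton and the invariant marks, and the FCI algorithm learns it from conditional independences [12].

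A *collider path* is a path whose interior vertices are all colliders; single edges are included. It is *minimal* if no proper subsequence with the same endpoints is a collider path. A *witness* for $V$ is a collider path
$$(U_0,\ldots,U_k,V,U'),\qquad k\ge0,$$
in which $U_0$ and $U'$ are nonadjacent and $U_1,\ldots,U_k$ are parents of $U'$. For $k=0$ this is an unshielded collider. For $k\geq1$ it is a discriminating path on which $V$ is a collider.

The proofs use three published results.

**Fact 1** ([11], Section 4.2). *Let $\mathcal G$ be ancestral and let $\mathbf W$ be a set of its vertices. For distinct $U,V\in\mathbf W$, the following are equivalent:*

1. *No subset of $\mathbf W\setminus\{U,V\}$ m-separates $U$ and $V$.*
2. *The set $\mathbf W\cap Ant(\{U,V\},\mathcal G)\setminus\{U,V\}$ does not m-separate them.*
3. *They are joined by an inducing path for $\mathbf W$, that is, a path whose colliders are ancestors of $\{U,V\}$ and whose other interior vertices lie outside $\mathbf W$.*

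*Join these pairs, placing a tail at $U$ exactly when $U\in Ant(V,\mathcal G)$. The resulting marginal $\mathcal G^{\mathbf W}$ is a MAG whose m-separations are those of $\mathcal G$ within $\mathbf W$.*

In particular, $\mathcal G$ is maximal exactly when no nonadjacent pair is joined by an inducing path for the whole vertex set. Moreover, if $\mathbf A\subseteq\mathbf W$ is closed in a MAG $\mathcal G$, then
$$\mathbf A\text{ is closed in }\mathcal G^{\mathbf W},\qquad(\mathcal G^{\mathbf W})_{\mathbf A}=\mathcal G_{\mathbf A}=\mathcal G^{\mathbf A}.\tag{1}$$

**Fact 2** ([13]). *Two MAGs on the same vertices are Markov equivalent if and only if they have the same minimal collider paths.*

**Fact 3** ([12], Lemma A.1 together with the completeness of FCI). *In an equivalence class of MAGs, suppose that the arrowhead at $V$ on $U\,{*}\!\!\to V$ is invariant, while the mark at $V$ on an edge between $V$ and $U'$ is not invariant. Then $U$ and $U'$ are adjacent, and their edge has an invariant arrowhead at $U'$.*

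## 3. The Causal Graphical Model with Hidden Variables and Selection Bias

Let $\mathbf X=\{X_1,\ldots,X_p\}$ be the potential factors. The target $\mathbf Y$ may be a vector of measurements over time and is treated as one vertex. Put $\mathbf V=\mathbf X\cup\{\mathbf Y\}$.

The data come from a DAG that may contain any number of hidden and selection variables. Such a DAG induces a MAG $\mathcal M$ on $\mathbf V$ [11]. We assume faithfulness, so the observed conditional independences are exactly the m-separations of $\mathcal M$.

We call the factors in $Ant(\mathbf Y,\mathcal M)$ the *causes* of $\mathbf Y$. Without selection, they are exactly its observed ancestors in the underlying DAG. With selection, each is an ancestor of $\mathbf Y$ or of a selection variable, as usual for MAGs.

The analyst may know that some of the following hold:

- **(B1)** Every edge at $\mathbf Y$ has an arrowhead at $\mathbf Y$.
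- **(B2)** There are no undirected edges.
- **(B3)** No bidirected edge has an endpoint in $Ant(\mathbf Y,\cdot)$.

Fix any subset of these conditions, possibly empty, that $\mathcal M$ satisfies. A MAG containing $\mathbf Y$ is *admissible* if it satisfies the chosen conditions.

**Definition 1.** *For $\mathbf Y\in\mathbf W\subseteq\mathbf V$, let $\mathfrak M(\mathbf W)$ be the set of admissible members of $[\mathcal M^{\mathbf W}]$. The cause graph of $\mathcal H$ is its subgraph induced by $Ant(\mathbf Y,\mathcal H)$. The set $\mathbf W$ is lossless if $\mathfrak M(\mathbf W)$ and $\mathfrak M(\mathbf V)$ yield the same set of cause graphs.*

*For $1\le m\le\infty$, let $Def_m(\mathbf W)$ consist of the factors with an anterior path to $\mathbf Y$ of length at most $m$ in every member of $\mathfrak M(\mathbf W)$. Define $Poss_m(\mathbf W)$ in the same way with "some member" in place of "every member".*

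The model of [1] is a DAG satisfying (B1)–(B3). In that case, the cause graphs of $\mathfrak M(\mathbf V)$ are exactly those of the equivalent DAGs in which $\mathbf Y$ has no children. Indeed, a MAG without undirected edges has an equivalent MAG of the same kind that keeps all its directed edges and has only invariant bidirected edges [14]. If the class contains a DAG, this equivalent graph is a DAG, and by (B3) it has the same cause graph.

## 4. Iterated Variable Screening for Causal Discovery

Let $N(V)$ consist of $V$ and all variables marginally dependent on it. Define
$$\mathbf S_0=\{\mathbf Y\},\qquad \mathbf S_r=\bigcup_{V\in\mathbf S_{r-1}}N(V),\qquad \mathbf K=\{V:N(V)\subseteq\mathbf S_1\}.$$
Thus $\mathbf S_1\setminus\{\mathbf Y\}$ is the set of significant variables in [1]. We call $\mathbf K$ the *core*. It contains $\mathbf Y$ and all its possible causes (Lemma A1). Comparing marginal neighborhoods in this way is a known tool for excluding ancestors in DAGs [15].

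Our main result follows. All proofs are given in Appendix A.

**Theorem 1.** *Let $\mathbf W\supseteq\mathbf S_3$ or, more generally, let $\mathbf W\supseteq Ant(\mathbf S_2,\mathcal M)$. Then $\mathbf K$ is closed in every member of $\mathfrak M(\mathbf W)$ and of $\mathfrak M(\mathbf V)$, and*
$$\{\mathcal H_{\mathbf K}:\mathcal H\in\mathfrak M(\mathbf W)\}=\{\mathcal G_{\mathbf K}:\mathcal G\in\mathfrak M(\mathbf V)\}.\tag{2}$$
*Consequently, $\mathbf W$ is lossless, and for every $m$,*
$$Def_m(\mathbf W)=Def_m(\mathbf V),\qquad Poss_m(\mathbf W)=Poss_m(\mathbf V).$$

The theorem places no restriction on the hidden variables, the degrees or the lengths of causal paths. It holds for every superset of $\mathbf S_3$, so false positives in the screen do not affect its conclusion. With none of (B1)–(B3) imposed, it also shows that FCI on $\mathbf W$ and FCI on $\mathbf V$ return the same subgraph on $\mathbf K$.

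The next example shows why a third round is needed.

**Example 1.** Let $p\ge7$. Three graphs share the edges
$$X_3\to X_4,\quad X_3\leftrightarrow X_5,\quad X_4\leftrightarrow X_6,\quad X_6\to X_5,\quad X_5\leftarrow X_i\to X_6\quad(7\le i\le p),$$
and have the following edges at $X_1$:

| Graph | With $\mathbf Y$ | With $X_2$ | With $X_3$ | With $X_4$ |
|---|---|---|---|---|
| $\mathcal M$ | $X_1\to\mathbf Y$ | $X_1\to X_2$ | $X_1\leftrightarrow X_3$ | $X_1\leftrightarrow X_4$ |
| $\mathcal M'$ | $X_1\leftrightarrow\mathbf Y$ | $X_1\to X_2$ | $X_1\to X_3$ | $X_1\to X_4$ |
| $\mathcal M''$ | $X_1\to\mathbf Y$ | $X_1\leftarrow X_2$ | $X_1\to X_3$ | $X_1\to X_4$ |

The first round retains $X_1,\ldots,X_4$. The second adds $X_5,X_6$, and the third adds all other factors. In $\mathcal M$, the witness $(X_5,X_3,X_1,X_4)$ forces arrowheads at $X_1$, which force $X_1\to\mathbf Y$. This witness lies in $\mathbf S_2$. However, its endpoints can be separated only by conditioning on all of $X_7,\ldots,X_p$.

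**Theorem 2.** *Suppose that (B3) is not imposed. The graphs in Example 1 are admissible MAGs with identical marginal independences. Let $\mathbf W\supseteq\mathbf S_1$ omit at least one variable of $\mathbf S_3\setminus\mathbf S_2$. Then the three graphs have the same m-separations within $\mathbf W$. When $\mathcal M$ is the true graph,*
$$Def_\infty(\mathbf V)=Poss_\infty(\mathbf V)=\{X_1\},\qquad Def_\infty(\mathbf W)=\emptyset,\qquad X_2\in Poss_\infty(\mathbf W).$$

Thus two rounds fail even without selection bias and with a target known to have no children. Every third-round variable may be indispensable, and their number is unbounded although $|\mathbf S_2|=7$.

Fewer rounds suffice when the core is not confounded with the remaining variables.

**Theorem 3.** *Suppose that no bidirected edge of $\mathcal M$ joins $\mathbf K$ to $\mathbf V\setminus\mathbf K$.*

1. *If $\mathbf W\supseteq\mathbf S_1$, then $Def_m(\mathbf W)=Def_m(\mathbf V)$ for every $m$.*
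2. *If $\mathbf W\supseteq\mathbf S_2$, then all conclusions of Theorem 1 hold.*

The first statement is the counterpart of the ancestor equality in [1]. It also covers definite causes that have no invariant directed path. For DAGs, the second statement essentially follows from [3]. Both statements now allow selection bias and bidirected edges on either side of the core's boundary. As already observed in [1], one round does not preserve possible causes.

**Example 2.** Let $\mathcal M$ be $\mathbf Y\leftarrow X_1\to X_2\leftarrow X_3$. Then $\mathbf K=\{\mathbf Y,X_1\}$, so $X_2\notin Poss_\infty(\mathbf V)$. Yet $X_2\to X_1\to\mathbf Y$ belongs to $\mathfrak M(\mathbf S_1)$ under every choice of (B1)–(B3).

The worst-case numbers of rounds are therefore exact:

| Model | Definite causes | Possible causes | All cause graphs |
|---|---|---|---|
| No bidirected edge leaves $\mathbf K$ | 1 | 2 | 2 |
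| Arbitrary hidden variables, with or without selection | 3 | 3 | 3 |

## 5. A Screening-Based Algorithm

Theorem 1 leads to the following procedure.

**Algorithm 1** Iterated screening and structural learning

**Require:** Data on $\mathbf V$ and the chosen subset of (B1)–(B3).
**Ensure:** All cause graphs of $\mathfrak M(\mathbf V)$.

1. Set $\mathbf S_0:=\{\mathbf Y\}$.
2. For $r=1,2,3$, test each newly added member of $\mathbf S_{r-1}$ against each variable outside $\mathbf S_{r-1}$ for marginal independence. Add the dependent variables to obtain $\mathbf S_r$.
3. Run FCI on $\mathbf S_3$.
4. List the admissible MAGs in the learned class and return their cause graphs.

**Theorem 4.** *Let $\Delta=\max_V|N(V)|$. If all tests are correct, Algorithm 1 returns exactly the cause graphs of $\mathfrak M(\mathbf V)$. Screening uses at most $\Delta^2p$ marginal tests. Every further test involves only variables in a single set of size at most $\Delta^3$.*

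For bounded $\Delta$, the work after screening is bounded independently of $p$. The second and third rounds do not involve $\mathbf Y$, so for a functional target they need no further curve fitting.

For comparison, consider $\mathbf Y\leftarrow X_1\leftrightarrow X_2\leftrightarrow\cdots\leftrightarrow X_p$ with $p\geq4$. The Markov blanket of the cause $X_1$ contains all other variables. Here $\Delta=4$, and Algorithm 1 retains only $X_1,\ldots,X_4$ and the target.

## 6. Discussion and Conclusions

Marginal screening remains valid for learning causes under hidden variables and selection bias, provided that it is applied three times. The inclusion for possible ancestors in [1] then becomes an equality, and the whole family of cause graphs is preserved.

The results concern correct independence tests, and we report no simulations. They do not remove the distance effect discussed in [1], whereby a weak marginal dependence is missed in a finite sample. In a dense system, $\mathbf S_3$ may contain every variable, and Theorem 2 shows that this is sometimes unavoidable.

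## Appendix A

### Appendix A.1

We first collect the graphical lemmas. Lemmas A3–A5 are close to known properties of collider paths and PAGs [12,13,16,17]. In particular, Lemma A5(a) was conjectured in [16] and proved for graphs without undirected edges in [17]. We include proofs in the generality needed here.

Write $N_{\mathcal G}(V)$ for $V$ together with the vertices joined to it by a collider-free path in $\mathcal G$. Faithfulness gives $N=N_{\mathcal M}$.

**Lemma A1.** *If $U\in Ant(V,\mathcal G)$, then $N_{\mathcal G}(U)\subseteq N_{\mathcal G}(V)$. If $\mathbf W\supseteq\mathbf S_2$, then $\mathbf K$ is closed in every $\mathcal H\in[\mathcal M^{\mathbf W}]$.*

**Proof.** For the first claim, it suffices to consider an edge between $U$ and $V$ with a tail at $U$. A collider-free path ending at $U$ either contains $V$ or extends along this edge without creating a collider.

For the second, let $V\in\mathbf K$ and $U\in Ant(V,\mathcal H)$. Then
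$$N(U)\cap\mathbf W=N_{\mathcal H}(U)\subseteq N_{\mathcal H}(V)\subseteq\mathbf S_1.$$
In particular, $U\in\mathbf S_1$, so $N(U)\subseteq\mathbf S_2\subseteq\mathbf W$. Hence $N(U)\subseteq\mathbf S_1$. □

**Lemma A2.** *If $\mathcal G$ is admissible and $\mathbf W\supseteq\mathbf A:=Ant(\mathbf Y,\mathcal G)$, then $\mathcal G^{\mathbf W}$ is admissible and has the same cause graph.*

**Proof.** The cause graphs agree by (1). Condition (B1) says that $\mathbf Y$ is anterior to no other vertex. Condition (B2) says that no two distinct vertices are anterior to each other. Both pass to the marginal.

Suppose that $\mathcal G$ satisfies (B3), but $U\leftrightarrow U'$ in $\mathcal G^{\mathbf W}$ with $U\in\mathbf A$. By (1), $U'\notin\mathbf A$. Let $\mathbf Z\subseteq\mathbf A$ consist of the parents and undirected neighbors of $U$ in $\mathcal G$.

A path from $U$ to $U'$ whose second vertex is in $\mathbf Z$ is blocked there. Every other such path starts with a directed edge out of $U$. It is not a directed path, because $U\notin Ant(U',\mathcal G)$. Its first collider is a proper descendant of $U$ and so is not an ancestor of $\mathbf Z$. Thus $\mathbf Z$ m-separates $U$ and $U'$, a contradiction. □

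**Lemma A3.** *Let $V_i$ be an interior vertex of a minimal collider path $\pi=(V_0,\ldots,V_n)$ in an ancestral graph. Then a subpath of $\pi$ or of its reverse is a witness for $V_i$.*

**Proof.** By minimality, every chord of $\pi$ has a tail at an interior vertex of $\pi$. It is therefore directed out of that vertex.

If $V_{i-1}$ and $V_{i+1}$ are nonadjacent, we are done. Otherwise, after reversing $\pi$ if necessary, $V_{i-1}\to V_{i+1}$ and $i\ge2$. Let $j\in\{0,\ldots,i-2\}$ be least such that $V_{j+1},\ldots,V_{i-1}$ are all parents of $V_{i+1}$.

A chord $V_j\to V_{i+1}$ would require $j\ge1$ and contradict the choice of $j$. A chord $V_{i+1}\to V_j$ would give $V_{j+1}\to V_{i+1}\to V_j\,{*}\!\!\to V_{j+1}$, which is not ancestral. Hence $(V_j,\ldots,V_{i+1})$ is a witness. □

**Lemma A4.** *Let $\mathcal G$ be ancestral and let $\mathcal M$ be a MAG on the same vertices. If every minimal collider path of either graph is a collider path of the other, then $\mathcal G$ is a MAG and $\mathcal G\in[\mathcal M]$.*

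**Proof.** The skeletons agree, since edges are minimal collider paths. A minimal collider path of either graph contains, as a subsequence with the same endpoints, a minimal collider path of the other. That subsequence is a collider path in the first graph, so it is the whole path. Hence the graphs have the same minimal collider paths. By Fact 2, it remains to prove that $\mathcal G$ is maximal.

Suppose that nonadjacent vertices $P,Q$ are joined by an inducing path in $\mathcal G$. For an ancestor $U$ of $\{P,Q\}$, let $d(U)$ be the length of a shortest directed path from $U$ to $\{P,Q\}$ in $\mathcal G$. Choose an inducing path $\pi=(V_0,\ldots,V_n)$ from $P$ to $Q$ minimizing $\sum_i d(V_i)$. It is a minimal collider path and hence a collider path in $\mathcal M$.

Fix an interior vertex $V_i$ and a shortest directed path $V_i\to U\to\cdots$ to $\{P,Q\}$ in $\mathcal G$. We claim that $V_i\to U$ in $\mathcal M$. If not, this edge has an arrowhead at $V_i$ in $\mathcal M$.

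Let $j\in\{0,\ldots,i-1\}$ be least such that $V_{j+1},\ldots,V_i$ are all parents of $U$ in $\mathcal G$. Since $\mathcal G$ is ancestral, $V_j\ne U$. Then $(V_j,\ldots,V_i,U)$ is a collider path in $\mathcal M$. It contains a minimal one from $V_j$ to $U$, which is also a collider path in $\mathcal G$. This path has no interior vertex, because its last interior vertex would be a parent of $U$ in $\mathcal G$. Hence $V_j$ and $U$ are adjacent.

Since $V_j\,{*}\!\!\to V_{j+1}\to U$ in $\mathcal G$, we have $V_j\,{*}\!\!\to U$ there. If $j>0$, this edge is bidirected by the choice of $j$. Symmetrically, there is $l>i$ such that $U\notin\{V_i,\ldots,V_l\}$ and $V_l\,{*}\!\!\to U$, with a bidirected edge if $l<n$.

If $U$ is not on $\pi$, then $(V_0,\ldots,V_j,U,V_l,\ldots,V_n)$ is an inducing path with a smaller sum. If $U=V_h$ with $h<j$, then $(V_0,\ldots,V_h,V_l,\ldots,V_n)$ is a collider path, contrary to minimality. The case $h>l$ is symmetric. This proves the claim.

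Consecutive triples on the shortest directed path are unshielded noncolliders in $\mathcal G$, and hence in $\mathcal M$. The claim therefore forces the whole path to be directed in $\mathcal M$. This holds for each interior vertex, so $\pi$ is an inducing path in $\mathcal M$, contradicting its maximality. □

**Lemma A5.** *In an equivalence class of MAGs, the following hold.*

*(a) Both arrowheads at $V$ on a witness for $V$ in any member are invariant.*

*(b) Let $(U_0,\ldots,U_n)$ be a path such that no edge $(U_s,U_{s+1})$ has an invariant arrowhead at $U_s$. Then there is no edge between $U_0$ and $U_n$ with an invariant arrowhead at $U_0$.*

**Proof.** (a) Let $(U_0,\ldots,U_k,V,U')$ be the witness. For $k=0$, apply Fact 2. For $k\ge1$, take a minimal collider subsequence from $U_0$ to $U'$. Its last interior vertex exists and is not a parent of $U'$, so it is $V$. By Fact 2, the arrowhead at $V$ from $U'$ is invariant. The edge $U_k\to U'$ has no invariant arrowhead at $U_k$. By Fact 3, the arrowhead at $V$ from $U_k$ is therefore invariant too.

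(b) Take a shortest counterexample, so $n\ge2$. If the mark at $U_0$ on $(U_0,U_1)$ were not invariant, Fact 3 would make $(U_1,\ldots,U_n)$ a shorter counterexample. It is thus an invariant tail, and $U_0\to U_1$ in every member.

Suppose that $U_{s-1}\to U_s$ in every member, where $1\le s<n$. If the mark at $U_s$ on $(U_s,U_{s+1})$ were not invariant, Fact 3 would make $U_{s-1}$ and $U_{s+1}$ adjacent. A member in which that mark is a tail has $U_{s-1}\to U_s\to U_{s+1}$, and hence $U_{s-1}\to U_{s+1}$. Deleting $U_s$ would give a shorter counterexample. So $U_s\to U_{s+1}$ in every member.

By induction, $U_0$ is an ancestor of $U_n$, contradicting $U_n\,{*}\!\!\to U_0$. □

### Appendix A.2

The central step extends a graph on a subset to an equivalent graph on all vertices while keeping its core.

**Proposition A1.** *Let $\mathcal M$ be any MAG, and let $\mathbf K\subseteq\mathbf B$ be any vertex sets such that:*

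*(i) $\mathbf B$ is closed in $\mathcal M$;*

*(ii) $\mathbf K$ is closed in every member of $[\mathcal M_{\mathbf B}]$;*

*(iii) every witness in $\mathcal M$ for a vertex of $\mathbf K$ lies in $\mathbf B$.*

*For each $\mathcal H\in[\mathcal M_{\mathbf B}]$, there is $\mathcal G\in[\mathcal M]$ in which $\mathbf K$ is closed and $\mathcal G_{\mathbf K}=\mathcal H_{\mathbf K}$. Moreover, $\mathcal G$ agrees with $\mathcal M$ outside $\mathbf K$, and every edge of $\mathcal G$ with an arrowhead in $\mathbf K$ occurs in $\mathcal H$ with the same marks.*

**Proof.** Throughout, "invariant" refers to $[\mathcal M_{\mathbf B}]$. Give $\mathcal G$ the skeleton of $\mathcal M$. Copy the edges inside $\mathbf K$ from $\mathcal H$, and the edges with both ends outside $\mathbf K$ from $\mathcal M$. For adjacent $V\in\mathbf K$ and $U\notin\mathbf K$, put $V\leftrightarrow U$ if $U\in\mathbf B$ and this edge has an invariant arrowhead at $V$. Otherwise, put $V\to U$.

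By (i) and (ii), $\mathbf K$ is closed in $\mathcal M$ and in $\mathcal H$. It is also closed in $\mathcal G$, and we have:

- **(O1)** $\mathcal G$ contains every invariant arrowhead.
- **(O2)** Every edge of $\mathcal G$ with an arrowhead in $\mathbf K$ occurs in $\mathcal H$ with the same marks.
- **(O3)** All marks at vertices outside $\mathbf K$ agree in $\mathcal G$ and $\mathcal M$.

We verify the hypotheses of Lemma A4.

*Step 1: $\mathcal G$ is ancestral.* An undirected edge lies inside $\mathbf K$ or outside it. By (O2) or (O3), its endpoints carry no arrowheads. No directed path enters $\mathbf K$, so a directed cycle would belong to $\mathcal H$ or to $\mathcal M$. The same holds for a bidirected edge together with a directed path between its ends, if both ends lie on the same side.

The remaining case is $V\leftrightarrow U$ with a directed path from $V\in\mathbf K$ to $U\notin\mathbf K$. Here $U\in\mathbf B$, and the arrowhead at $V$ is invariant. The part of the path outside $\mathbf K$ is directed in $\mathcal M$, so the whole path lies in $\mathbf B$ by (i). By (O1), none of its edges has an invariant arrowhead at its earlier end. This contradicts Lemma A5(b).

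*Step 2: Every minimal collider path of $\mathcal M$ is a collider path of $\mathcal G$.* Interior vertices outside $\mathbf K$ are covered by (O3). For an interior vertex $V\in\mathbf K$, Lemma A3 gives a witness using the same two edges at $V$. It lies in $\mathbf B$ by (iii). Lemma A5(a) and (O1) show that $V$ is a collider in $\mathcal G$.

*Step 3: Every minimal collider path of $\mathcal G$ is a collider path of $\mathcal M$.* Again, only an interior vertex $V\in\mathbf K$ needs attention. Let $(U_0,\ldots,U_k,V,U')$ be the witness in $\mathcal G$ given by Lemma A3.

Suppose that $k=0$ or $U'\in\mathbf K$. Since $\mathbf K$ is closed, all interior vertices of the witness lie in $\mathbf K$. By (O2), its edges and the edges $U_s\to U'$ for $1\le s\le k$ occur in $\mathcal H$. It is therefore a witness in $\mathcal H$, and both arrowheads at $V$ are invariant by Lemma A5(a).

Suppose instead that $k\ge1$ and $U'\notin\mathbf K$. The arrowhead at $V$ from $U'$ is invariant by construction. By (O2), $U_k\,{*}\!\!\to V$ occurs in $\mathcal H$. Since $U_k\to U'$ in $\mathcal G$, (O1) shows that this last edge has no invariant arrowhead at $U_k$. By Fact 3, the arrowhead at $V$ from $U_k$ is invariant.

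In both cases, the two arrowheads occur in $\mathcal M$. Lemma A4 now gives $\mathcal G\in[\mathcal M]$. □

**Proposition A2.** *In the setting of Section 4, let $\mathbf B=Ant(\mathbf S_2,\mathcal M)$. For every admissible $\mathcal H\in[\mathcal M_{\mathbf B}]$, there is $\mathcal G\in\mathfrak M(\mathbf V)$ with $\mathcal G_{\mathbf K}=\mathcal H_{\mathbf K}$. Under the hypothesis of Theorem 3, the same holds with $\mathbf B=\mathbf K$.*

**Proof.** We first check (i)–(iii). Let $\mathbf B=Ant(\mathbf S_2,\mathcal M)$. Condition (i) is immediate, and (ii) follows from Lemma A1 and (1). For a witness $(U_0,\ldots,U_k,V,U')$ with $V\in\mathbf K$, we have $U_k,U'\in N(V)\subseteq\mathbf S_1$. This settles $k=0$. If $k\ge1$, then $U_1,\ldots,U_k\in N(U')$, and $U_0\in N(U_1)\subseteq N(U')$ by Lemma A1. Thus the witness lies in $\mathbf S_2$, proving (iii).

Now let $\mathbf B=\mathbf K$ under the hypothesis of Theorem 3. Condition (i) follows from Lemma A1, and (ii) is trivial. Every edge of $\mathcal M$ with an arrowhead in $\mathbf K$ has both ends in $\mathbf K$. Following a witness outward from its vertex in $\mathbf K$ therefore proves (iii).

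Apply Proposition A1. The resulting graph inherits (B2), because its undirected edges come from $\mathcal H$ or $\mathcal M$. It inherits (B3) by (O2), because $Ant(\mathbf Y,\mathcal G)=Ant(\mathbf Y,\mathcal H)\subseteq\mathbf K$.

If (B1) is imposed, we first add an auxiliary vertex $F$ and the single edge $F\to\mathbf Y$. Denote this operation by a superscript $+$. It preserves being a MAG, because $\mathbf Y$ has only arrowheads and so cannot be an interior vertex of an inducing path for the whole vertex set.

Apart from the new edge, the new minimal collider paths are obtained by prefixing $F$ to the minimal collider paths starting at $\mathbf Y$. Hence $\mathcal H^+\in[(\mathcal M_{\mathbf B})^+]$ by Fact 2. Also, $N_{\mathcal M^+}(F)=\{F,\mathbf Y\}$, so the sets $\mathbf S_r$ for $r\ge1$, $\mathbf K$ and $\mathbf B$ each gain only $F$. The verification above therefore applies to $\mathcal M^+$, and Proposition A1 gives $\widetilde{\mathcal G}\in[\mathcal M^+]$.

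For every neighbor $U\neq F$ of $\mathbf Y$, the triple $(F,\mathbf Y,U)$ is an unshielded collider in $\mathcal M^+$ and hence in $\widetilde{\mathcal G}$. Deleting $F$ thus leaves an ancestral graph $\mathcal G$ that satisfies (B1) and has the same minimal collider paths as $\mathcal M$. Lemma A4 gives $\mathcal G\in[\mathcal M]$. The other required properties survive the deletion. □

**Proof of Theorem 1.** Put $\mathbf B=Ant(\mathbf S_2,\mathcal M)$. Lemma A1 gives $\mathbf B\subseteq\mathbf S_3$ and the assertions that $\mathbf K$ is closed.

If $\mathcal G\in\mathfrak M(\mathbf V)$, then $\mathcal G^{\mathbf W}\in\mathfrak M(\mathbf W)$ by Lemma A2, and $(\mathcal G^{\mathbf W})_{\mathbf K}=\mathcal G_{\mathbf K}$ by (1).

Conversely, let $\mathcal H\in\mathfrak M(\mathbf W)$. We have $Ant(\mathbf Y,\mathcal H)\subseteq\mathbf K\subseteq\mathbf B\subseteq\mathbf W$, so $\mathcal H^{\mathbf B}$ is admissible by Lemma A2. It is equivalent to $\mathcal M^{\mathbf B}=\mathcal M_{\mathbf B}$ and agrees with $\mathcal H$ on $\mathbf K$ by (1). Proposition A2 gives $\mathcal G\in\mathfrak M(\mathbf V)$ with $\mathcal G_{\mathbf K}=\mathcal H_{\mathbf K}$.

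This proves (2). Since $\mathbf K$ is closed and contains $\mathbf Y$, the subgraph on $\mathbf K$ determines the cause graph and all anterior paths to $\mathbf Y$. □

**Proof of Theorem 2.** The three graphs are ancestral and satisfy (B1) and (B2). In each, two vertices are joined by a collider-free path exactly when they lie together in one of
$$\{\mathbf Y,X_1,X_2,X_3,X_4\},\quad\{X_3,X_4,X_5\},\quad\{X_4,X_5,X_6\},\quad\{X_5,X_6,X_i\}\ \ (i\ge7).$$
This gives the common marginal independences, the stated screening sets, and $\mathbf K=\{\mathbf Y,X_1,X_2\}$.

Fix $i\ge7$ with $X_i\notin\mathbf W$, and let $\mathbf W_0=\mathbf V\setminus\{X_i\}$. Consider an inducing path for $\mathbf W_0$ or for $\mathbf V$ in any of the three graphs. A collider on it has two arrowheads and a child, so it is $X_1$ (in $\mathcal M$ only), $X_3$ or $X_6$.

It cannot be $X_1$: the proper descendants of $X_1$ are leaves attached by tails at $X_1$, and so cannot be endpoints of such a path. It cannot be $X_3$: its neighbors $X_1,X_5$ on the path would then be the endpoints, and it is an ancestor of neither. Thus all interior vertices lie in $\{X_6,X_i\}$. The only such inducing path with nonadjacent endpoints is
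$$X_5\leftarrow X_i\to X_6\leftrightarrow X_4,$$
and it is inducing only for $\mathbf W_0$. Therefore all three graphs are maximal. Each marginal on $\mathbf W_0$ is obtained by deleting $X_i$ and adding $X_4\leftrightarrow X_5$.

These marginals differ only in the marks at $X_1$ and at the leaf $X_2$. None contains a witness for $X_1$. In the marginals of $\mathcal M'$ and $\mathcal M''$, this vertex has only one arrowhead. In the marginal of $\mathcal M$, a witness would have to end with $(X_5,X_3,X_1,X_4)$, but $X_5$ is now adjacent to $X_4$ without being its parent.

By Lemma A3, $X_1$ is interior to no minimal collider path in these marginals. Lemma A4 shows that they are equivalent. Hence the three graphs have the same m-separations within $\mathbf W\subseteq\mathbf W_0$. By Lemma A2, the cause graphs of $\mathcal M'$ and $\mathcal M''$ both occur in $\mathfrak M(\mathbf W)$. They are the single vertex $\mathbf Y$ and the chain $X_2\to X_1\to\mathbf Y$, which proves the assertions about $\mathbf W$.

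In $\mathcal M$ itself, $(X_5,X_3,X_1,X_4)$ is a witness, so the arrowhead at $X_1$ from $X_3$ is invariant. The triples $(X_3,X_1,\mathbf Y)$ and $(X_3,X_1,X_2)$ are unshielded noncolliders. Every member of $[\mathcal M]$ therefore contains $\mathbf Y\leftarrow X_1\to X_2$. Since $\mathbf K$ is closed, its cause graph is $X_1\to\mathbf Y$. □

**Proof of Theorem 3.** Let $\mathbf W\supseteq\mathbf S_1$ and $\mathcal H\in\mathfrak M(\mathbf W)$. The marginal $\mathcal H^{\mathbf K}$ is equivalent to $\mathcal M_{\mathbf K}$. The induced subgraph $\mathcal H_{\mathbf K}$ has the skeleton of $(\mathcal M^{\mathbf W})_{\mathbf K}=\mathcal M_{\mathbf K}$. Thus $\mathcal H^{\mathbf K}$ and $\mathcal H_{\mathbf K}$ have the same skeleton. Their marks are both determined by anteriority in $\mathcal H$, so they are equal.

It follows that $\mathcal H_{\mathbf K}\in[\mathcal M_{\mathbf K}]$. It is admissible because (B1)–(B3) pass to induced subgraphs containing $\mathbf Y$. Proposition A2 gives $\mathcal G\in\mathfrak M(\mathbf V)$ with $\mathcal G_{\mathbf K}=\mathcal H_{\mathbf K}$.

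Every anterior path to $\mathbf Y$ in $\mathcal G$ lies in $\mathbf K$ and so also occurs in $\mathcal H$. Hence $Def_m(\mathbf V)\subseteq Def_m(\mathbf W)$. Conversely, by Lemma A2 and (1), each member of $\mathfrak M(\mathbf V)$ has a marginal in $\mathfrak M(\mathbf W)$ with the same cause graph and the same subgraph on $\mathbf K$. This proves the first statement and Equation (2).

If $\mathbf W\supseteq\mathbf S_2$, then $\mathbf K$ is also closed in every member of $\mathfrak M(\mathbf W)$ by Lemma A1. The second statement follows. □

**Proof of Theorem 4.** FCI identifies $[\mathcal M^{\mathbf S_3}]$ [12], so correctness follows from Theorem 1. By induction, $|\mathbf S_r|\le\Delta^r$. During screening, each member of $\mathbf S_2$ is tested against at most $p$ variables. All later tests take place within $\mathbf S_3$. □
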